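# THE RISK OF EMPIRICAL COSTS IN SCENARIO MIN-MAX OPTIMIZATION: A PROOF BY COUNTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of the maximum of $N\ge d+1$ independent and identically distributed convex continuous cost functions of $d$ variables, assuming that every sampled program has a unique solution. Carè, Garatti, and Campi proved that the risks of the empirical costs, from the $(d+1)$th onward, have an ordered Dirichlet distribution when the problem is nondegenerate, and that the ordered Dirichlet distribution function is a lower bound for theirs in general. We give a short, self-contained proof of both statements. The sample is viewed as a subset of a finite population. For a nondegenerate population, one count shows that the ranks of these empirical costs are distributed as in classical order statistics, and the law of large numbers turns ranks into risks. A degenerate population is handled by one small perturbation. No moment problem has to be solved.

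**Key words.** scenario approach, min-max optimization, empirical costs, order statistics, ordered Dirichlet distribution

**AMS subject classifications.** 90C15, 90C25, 62G30

## 1. Introduction.

Let $\mathcal X\subseteq\mathbb R^d$ be a convex set and let $\delta$ be a random element of a space $\Delta$, with law $\mathbb P$. For each $\delta$, a real-valued cost $f(x,\delta)$ is given, convex and continuous in $x\in\mathcal X$. From independent copies $\delta^{(1)},\dots,\delta^{(N)}$ of $\delta$, called scenarios, a decision $x^*$ is computed by solving

$$
\min_{x\in\mathcal X}\ \max_{i=1,\dots,N} f(x,\delta^{(i)}). \tag{1}
$$

Chebyshev regression is a familiar instance. Once (1) is solved, the user knows what $x^*$ costs on each of the $N$ scenarios and would like to infer what it will cost on the next one. Two notions from [6] make this question precise.

**DEFINITION 1** (empirical cost). *The $k$th empirical cost $c_k^*$ is the $k$th largest of the numbers $f(x^*,\delta^{(1)}),\dots,f(x^*,\delta^{(N)})$, counted with multiplicity.*

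**DEFINITION 2** (risk). *The risk of $c_k^*$ is $R_k=\mathbb P\{\delta: f(x^*,\delta)>c_k^*\}$. Here $x^*$ and $c_k^*$ are held fixed, so $R_k$ is a function of the sample.*

The risk $R_1$ was bounded by Calafiore and Campi [4], and the sharp Beta bound is due to Campi and Garatti [5]. Carè, Garatti, and Campi [6] then treated all the risks jointly. Assuming unique solutions, they showed that $(R_{d+1},\dots,R_N)$ has an ordered Dirichlet distribution for every nondegenerate problem, and that this distribution gives a valid bound for degenerate problems too. Their proof computes all mixed moments of the gaps between the risks and solves a multivariate moment problem. A limit of perturbed stochastic problems then covers the degenerate case.

More recently, Calafiore has given an abstract moment argument for the law of a single risk [1]. He has also obtained bounds for general decision rules in terms of an observed complexity [2], including bounds that hold at all cost levels simultaneously [3]. We know of no proof of the exact joint law other than that of Carè, Garatti, and Campi.

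This paper proves the two theorems of [6], under the same hypotheses, by counting. Place the sample inside a population of $M$ scenarios and fix its $d+1$ costliest members. In the nondegenerate case, the members of the population that cost less than these can be added in any combination without moving the solution. The joint law of the ranks therefore reduces to a single finite sequence of integers, and that sequence is determined by the fact that the population has $\binom Mn$ subsets of size $n$. Degeneracy is removed while the population is still finite, so only finitely many strict inequalities need to survive the perturbation.

Several ingredients are borrowed. The triangular system (7) below is the device by which Clarkson [7] counted local minima in hyperplane arrangements, and by which Gärtner and Welzl [8] counted bases with a given number of violators in LP-type problems. The moment equations of [5] are its continuous counterpart. Passing from a finite population to independent sampling is also the route taken in [2]. That scenarios of low cost do not affect the solution is used in [6] as well. Breaking ties by small shifts comes from [5, 6], and the use of Helly's theorem goes back to [9]. Our contribution is to show that the one count yields the entire joint law, and that the degenerate case can be settled at the same finite level.

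### 1.1. Structure of the paper.

The theorems are stated in section 2 and discussed in section 3. Section 4 illustrates the count on four scenarios. Section 5 contains all the proofs and relies only on section 2 and Definitions 1 and 2.

## 2. The risk of empirical costs: Statement of the results.

Throughout, $m=d+1$, $N\ge m$, and $[n]=\{1,\dots,n\}$. As is implicit in [6], $f(x^*,\delta)$ is taken to be a measurable function of the sample and of $\delta$. We work under the standing assumption of that paper.

*Assumption 1* (existence and uniqueness). Program (1) has exactly one solution, whatever the number of scenarios and their values.

**DEFINITION 3** (nondegenerate problem). *The problem is nondegenerate if, for each sample size $n>m$, the empirical costs satisfy $c_m^*>c_{m+1}^*>\dots>c_n^*$ almost surely.*

Let $F_{d,N}$ be the distribution function of the ordered Dirichlet density

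$$
\frac{N!}{d!}\,u_m^{d}\;\mathbf 1\{0\le u_m\le u_{m+1}\le\dots\le u_N\le 1\}.
$$

The next two statements are Theorems 1 and 2 of [6].

**THEOREM 1.** *If Assumption 1 holds and the problem is nondegenerate, then for all $\epsilon_m,\dots,\epsilon_N$,*

$$
\mathbb P^N\{R_m\le\epsilon_m,\dots,R_N\le\epsilon_N\}=F_{d,N}(\epsilon_m,\dots,\epsilon_N). \tag{2}
$$

**THEOREM 2.** *Under Assumption 1 alone, for all $\epsilon_m,\dots,\epsilon_N$,*

$$
\mathbb P^N\{R_m\le\epsilon_m,\dots,R_N\le\epsilon_N\}\ge F_{d,N}(\epsilon_m,\dots,\epsilon_N). \tag{3}
$$

*Proof.* See section 5.1. ∎

Since $R_1\le\dots\le R_m$, the conditions $R_k\le\epsilon_m$ for $k<m$ can be added to these events without changing them. This gives Corollary 1 of [6].

Both theorems are limits of a deterministic statement about finite lists of functions.

**DEFINITION 4** (population and ranks). *A population is a list $g_1,\dots,g_M$ of real-valued convex continuous functions on a convex subset of $\mathbb R^d$ such that, for every nonempty $S\subseteq[M]$, the function $g_S=\max_{i\in S}g_i$ has a unique minimizer $x_S$. Let $c_1(S)\ge\dots\ge c_{|S|}(S)$ be the values $g_i(x_S)$, $i\in S$. The rank of $c_k(S)$ is*

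$$
r_k(S)=k+\#\{j\in[M]\setminus S:\ g_j(x_S)>c_k(S)\}.
$$

*The population is nondegenerate if $c_m(S)>c_{m+1}(S)>\dots>c_{|S|}(S)$ whenever $|S|>m$.*

In the absence of ties, $r_k(S)$ is the position of $c_k(S)$ when all $M$ costs at $x_S$ are listed in decreasing order. We write $s_1<\dots<s_N$ for the elements of an $N$-subset $S$ of $[M]$.

**THEOREM 3.** *For every population of size $M\ge N$ and all real $t_m,\dots,t_N$,*

$$
\#\{S:\ r_k(S)\le t_k,\ m\le k\le N\}\ \ge\ \#\{S:\ s_k\le t_k,\ m\le k\le N\}, \tag{4}
$$

*where $S$ ranges over the $N$-subsets of $[M]$. If the population is nondegenerate, equality holds. In that case each integer vector with $m\le a_m<\dots<a_N\le M$ equals $(r_m(S),\dots,r_N(S))$ for exactly $\binom{a_m-1}{d}$ sets $S$, and no other vector occurs.*

*Proof.* See section 5.2. ∎

## 3. Discussion.

### 3.1. Relation to order statistics.

Suppose that the domain is a single point and that $g_1>\dots>g_M$. Then $r_k(S)=s_k$, so the right-hand side of (4) describes classical order statistics. In an optimization problem each $S$ orders the population at its own point $x_S$. This is why the classical theory does not apply directly, as noted in [6, section 3.1]. Theorem 3 shows that, for a nondegenerate population, optimization only permutes the vectors $(r_m,\dots,r_N)$ among the subsets.

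### 3.2. Comparison with the original proof.

The proof of Theorem 1 in [6] changes variables from risks to gaps and writes each mixed moment of the gaps as a probability on an enlarged sample. It evaluates this probability by summing over partitions into $N-d+1$ blocks. It then checks that the Dirichlet density has the same moments, invokes uniqueness for the multivariate moment problem, and changes variables back. Here these steps are replaced by a finite triangular system and the law of large numbers. The density appears as a volume and need not be known beforehand.

For Theorem 2, the proof in [6] perturbs the stochastic problem and follows the risks as the perturbation vanishes, referring to [5] for two of the steps. Here the perturbation acts on a fixed list of functions, inside the proof of (4). Both theorems then follow from the same limit. The set $\mathcal X$ need not be closed or bounded.

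### 3.3. Finitely many future scenarios.

Let $\delta^{(1)},\dots,\delta^{(M)}$ be merely exchangeable, and suppose that their cost functions form a nondegenerate population almost surely. Compute $x^*$ from the first $N$, and let $W_k$ be the number of the other $M-N$ whose cost exceeds $c_k^*$. Since $W_k=r_k([N])-k$, averaging Theorem 3 over $S$ gives

$$
\Pr\{W_m=w_m,\dots,W_N=w_N\}=\binom{w_m+d}{d}\Big/\binom MN
$$

for all integers $0\le w_m\le\dots\le w_N\le M-N$. This covers sampling without replacement from a nondegenerate population.

## 4. A numerical example.

Take $d=1$ and $g_j(x)=|x-y_j|$ on $\mathbb R$, with $(y_1,y_2,y_3,y_4)=(0,1,3,7)$. This population is nondegenerate. For $N=3$ we find the following values.

| $S$ | $x_S$ | costs of $1,2,3,4$ at $x_S$ | $(r_2,r_3)$ | $(s_2,s_3)$ |
|---|---|---|---|---|
| $\{1,2,3\}$ | 1.5 | 1.5, 0.5, 1.5, 5.5 | (3,4) | (2,3) |
| $\{1,2,4\}$ | 3.5 | 3.5, 2.5, 0.5, 3.5 | (2,3) | (2,4) |
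| $\{1,3,4\}$ | 3.5 | 3.5, 2.5, 0.5, 3.5 | (2,4) | (3,4) |
| $\{2,3,4\}$ | 4 | 4, 3, 1, 3 | (3,4) | (3,4) |

The last two columns contain the same vectors with the same multiplicities, as Theorem 3 asserts.

## 5. Proofs.

### 5.1. Proof of Theorems 1 and 2.

Extend the sample to an infinite independent sequence with law $\mathbb P$, and let $M\ge N$. By Assumption 1, the functions $g_j=f(\cdot,\delta^{(j)})$, $j\in[M]$, form a population. If the problem is nondegenerate, then almost surely so is the population, because each of its finitely many subsets is itself an independent sample.

The scenarios are exchangeable, so the event $\{r_k(S)\le M\epsilon_k,\ m\le k\le N\}$ has the same probability for every $N$-subset $S$. Averaging over $S$ and applying Theorem 3, we get

$$
\Pr\Big\{\frac{r_k([N])}{M}\le\epsilon_k,\ m\le k\le N\Big\}\ \ge\ \frac{\#\{S:\ s_k\le M\epsilon_k,\ m\le k\le N\}}{\binom MN}, \tag{5}
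$$

with equality for a nondegenerate problem. We now let $M\to\infty$.

The numerator on the right counts the points of the grid $M^{-1}\mathbb Z^N$ in the bounded convex set

$$
Q=\{u:\ 0<u_1<\dots<u_N\le1,\ \ u_k\le\epsilon_k\text{ for } m\le k\le N\}.
$$

Since $\binom MN\sim M^N/N!$, the right-hand side tends to $N!\operatorname{vol}(Q)$. Integrating out $u_1,\dots,u_d$ produces the factor $u_m^d/d!$, so this limit is $F_{d,N}(\epsilon_m,\dots,\epsilon_N)$.

On the left, the strong law of large numbers, applied conditionally on the first $N$ scenarios, gives

$$
\frac{r_k([N])}{M}=\frac kM+\frac1M\sum_{j=N+1}^M\mathbf 1\{f(x^*,\delta^{(j)})>c_k^*\}\ \longrightarrow\ R_k\quad\text{almost surely.} \tag{6}
$$

Hence the left-hand side of (5) tends to $\mathbb P^N\{R_k\le\epsilon_k,\ m\le k\le N\}$, provided that no $\epsilon_k$ is an atom of the corresponding $R_k$. This proves (3), and (2) in the nondegenerate case, outside a countable set of values of each $\epsilon_k$. Right-continuity of distribution functions gives the remaining values. ∎

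### 5.2. Proof of Theorem 3.

We first record when adding or removing members leaves the solution unchanged.

**LEMMA 1.** *In any population, let $\emptyset\ne B\subseteq S$. Then $x_B=x_S$ under either of the following conditions:*

(a) $g_j(x_B)\le c_1(B)$ *for all* $j\in S\setminus B$;

(b) $g_j(x_S)<c_1(S)$ *for all* $j\in S\setminus B$.

*Proof.* Under (a), $g_S(x_B)=g_B(x_B)\le g_B(x)\le g_S(x)$ for all $x$, so $x_B=x_S$.

Under (b), suppose that $x_B\ne x_S$. By uniqueness, $g_B(x_B)<g_B(x_S)\le c_1(S)$. A sufficiently short step from $x_S$ toward $x_B$ makes $g_B$ smaller than $c_1(S)$, by convexity. It keeps each $g_j$, $j\in S\setminus B$, smaller than $c_1(S)$, by continuity. This contradicts the optimality of $x_S$. ∎

In the next three steps the population is nondegenerate.

*Splitting a subset.* For each $m$-subset $B$, let

$$
L(B)=\{j\notin B:\ g_j(x_B)\le c_m(B)\},\qquad\text{so that}\quad |L(B)|=M-r_m(B).
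$$

By Lemma 1(a), $x_{B\cup T}=x_B$ for every $T\subseteq L(B)$. Nondegeneracy, applied to $B\cup L(B)$, then shows that the costs of the members of $L(B)$ at $x_B$ are distinct and strictly smaller than $c_m(B)$. In particular, $B$ is recovered from $B\cup T$ as the set of its $m$ costliest members at $x_{B\cup T}$.

Conversely, let $|S|\ge m$ and let $B$ consist of the $m$ costliest members of $S$ at $x_S$. The other members cost less than $c_m(S)$, by nondegeneracy. Lemma 1(b) gives $x_B=x_S$, and so $S\setminus B\subseteq L(B)$.

Thus *every set with at least $m$ elements is, in exactly one way, of the form $B\cup T$ with $|B|=m$ and $T\subseteq L(B)$.*

*Counting.* For $m\le a\le M$, let $h_a$ be the number of $m$-subsets $B$ with $r_m(B)=a$. Counting the $n$-subsets of $[M]$ by means of the splitting gives

$$
\sum_{a=m}^M h_a\binom{M-a}{n-m}=\binom Mn,\qquad n=m,\dots,M. \tag{7}
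$$

This system is triangular: the equation with $n=M+m-a$ involves only $h_m,\dots,h_a$, and the coefficient of $h_a$ is $1$. It therefore has only one solution. Classifying the $n$-subsets of $[M]$ by their $m$th smallest element $a$ shows that the numbers $\binom{a-1}{d}$ solve it. Hence $h_a=\binom{a-1}{d}$.

*Reading off the ranks.* Fix $B$ with $r_m(B)=a_m$. Label the members of $L(B)$ by $a_m+1,\dots,M$ in order of decreasing cost at $x_B$. Let $S=B\cup T$, where $T\subseteq L(B)$ has the labels $a_{m+1}<\dots<a_N$.

Since $x_S=x_B$ and $c_m(S)=c_m(B)$, we have $r_m(S)=a_m$. For $k>m$, the cost $c_k(S)$ is that of the member labeled $a_k$. Exactly $a_k-1$ members of the population cost more, and $k-1$ of them belong to $S$. Therefore $r_k(S)=a_k$.

So each vector $m\le a_m<\dots<a_N\le M$ arises exactly once from each $B$ with $r_m(B)=a_m$, and no other vector arises. Its multiplicity is $h_{a_m}=\binom{a_m-1}{d}$. This is also the number of $N$-subsets with $(s_m,\dots,s_N)=(a_m,\dots,a_N)$, since $s_1,\dots,s_d$ may be any $d$ elements below $a_m$. All the assertions for nondegenerate populations follow.

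*General populations.* We use the following fact, proved in section 5.2.1.

**PROPOSITION 1.** *For every population there is a nondegenerate population, of the same size and with domain in $\mathbb R^d$, whose ranks $r'_k$ satisfy $r_k(S)\le r'_k(S)$ for all $S$ and $k$.*

Every $S$ that satisfies $r'_k(S)\le t_k$ also satisfies $r_k(S)\le t_k$. Thus (4) follows from the equality just proved for $r'$. ∎

#### 5.2.1. Proof of Proposition 1.

Let $K$ be the convex hull of the finitely many points $x_S$. It is a compact subset of the domain, and restricting the population to $K$ changes no solution and no rank. For $\theta=(\theta_0,\dots,\theta_M)\in\mathbb R^{M+1}$, put

$$
g_j^\theta(x)=g_j(x)+\theta_0\|x\|^2+\theta_j,\qquad x\in K,
$$

where $\|\cdot\|$ is the Euclidean norm. These functions form a population for every $\theta$ in $\Theta=\{\theta:\theta_0>0\}\cup\{0\}$. For $\theta_0>0$ this follows from compactness and strict convexity.

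*Small perturbations do not lower the ranks.* If $\theta^n\to\theta$ in $\Theta$, then $g_S^{\theta^n}\to g_S^\theta$ uniformly on $K$. Every cluster point of the minimizers $x_S^{\theta^n}$ therefore minimizes $g_S^\theta$, and so equals $x_S^\theta$. Thus $x_S^\theta$ is continuous on $\Theta$, and so are $g_j^\theta(x_S^\theta)$ and $c_k^\theta(S)$. The finitely many strict inequalities $g_j(x_S)>c_k(S)$ that hold at $\theta=0$ persist for all $\theta\in\Theta$ near $0$. For such $\theta$, no rank is lowered.

*Almost every perturbation is nondegenerate.* Fix a nonempty $B\subseteq[M]$ and indices $j\notin B$ and $i\ne j$. The set

$$
\{\theta:\ \theta_0>0,\ \ g_j^\theta(x_B^\theta)=g_i^\theta(x_B^\theta)\}
$$

is Borel, by continuity. It meets each line parallel to the $\theta_j$-axis at most once, because $\theta_j$ affects neither $x_B^\theta$ nor $g_i^\theta$. Hence it has Lebesgue measure zero. Choose $\theta$ with $\theta_0>0$, close enough to $0$ that no rank is lowered, and outside all these finitely many sets. We drop the superscript $\theta$ from now on. By this choice,

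$$
\text{two distinct members can have equal costs at } x_B \text{ only if both belong to } B. \tag{8}
$$

Given a nonempty $S$, let $A=\{i\in S: g_i(x_S)=c_1(S)\}$. By Lemma 1(b), $x_A=x_S$, so the convex sets

$$
\{x\in K:\ g_i(x)<c_1(S)\},\qquad i\in A,
$$

have no common point. Helly's theorem states that, if finitely many convex subsets of $\mathbb R^d$ have no common point, then some $d+1$ or fewer of them have none (see, e.g., [10, Chapter 1]). There is therefore a nonempty $B\subseteq A$ with $|B|\le m$ such that $g_B\ge c_1(S)$ on $K$. Since $g_B(x_S)=c_1(S)$, uniqueness gives $x_B=x_S$.

By (8), all ties among the costs at $x_S$ are within $B$. The members of $B$ have the largest cost in $S$, and there are at most $m$ of them. Hence $c_m(S)>c_{m+1}(S)>\dots>c_{|S|}(S)$ whenever $|S|>m$, and the perturbed population is nondegenerate. ∎

## 6. Summary and conclusions.

For convex min-max programs with unique solutions, the ordered Dirichlet law of [6] is the limit of an exact count on a finite nondegenerate population. The count uses one property of the optimization problem: the members below the $d+1$ costliest can be added or removed freely. A small perturbation makes any population nondegenerate without lowering its ranks, and this gives the general lower bound. Beyond elementary analysis, the proof needs only the law of large numbers and, for degenerate problems, Helly's theorem.
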